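# Choosing the Groups in Moshpit All-Reduce: The Optimal Averaging Rate Is 1/lcm(1, …, M)

Claude

*Autonomous unpublished manuscript*

## Abstract

Moshpit All-Reduce averages the vectors of $N$ peers by running all-reduce in disjoint groups of at most $M$ peers, with new groups in each round. When $N$ has a prime factor larger than $M$, no choice of groups yields the exact average, and known guarantees shrink the error by a factor polynomial in $M$ per round. We show that the best choice of groups is exponentially faster. For every such $N\ge CM^3$, with $C$ an absolute constant, the optimal factor per round for the root mean square error is exactly $1/\mathrm{lcm}(1,\dots,M)=e^{-(1+o(1))M}$. It is attained by a deterministic schedule that does not depend on the data. We also determine the optimal number of rounds up to an absolute constant for all $M$, all accuracies and all $N$ with such a prime factor. With high probability, the speedup survives transient failures.

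## 1 Introduction

Training on unreliable devices calls for averaging protocols in which one failure cannot stall every participant. Ryabinin, Gorbunov, Plokhotnyuk and Pekhimenko [1] meet this need with Moshpit All-Reduce. Its only operation is the plain average of a small group, and its only design choice is who shares a group in each round.

The right choice is clear when $N=M^d$: averaging along the axes of a grid gives the exact result in $d$ rounds. For general $N$, the rate in [1] is proved for random groups, which divide the squared error by about $M$ per round. This looks hard to improve, since a peer sees only $M$ values at a time.

The design goal in [1, Section 3.1] is to converge in as few rounds as possible. This raises a question that, to our knowledge, has not been studied: *if exact averaging is impossible, how fast is the best sequence of groups?*

The answer is arithmetic. Put $L=\mathrm{lcm}(1,\dots,M)$. One round can multiply the common denominator of the values by at most $L$, so the error cannot decay faster than $L^{-T}$ over $T$ rounds. Surprisingly, this is the only obstruction in large networks. Groups of different sizes create fractions with coprime denominators, and the Chinese remainder theorem combines them into extremely accurate corrections.

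We obtain the following results.

- **The exact rate.** If $N\ge CM^3$ has a prime factor above $M$, the optimal factor per round is $1/L$ (Theorems 3.1 and 3.2).
- **All network sizes.** For every $N$ with such a prime factor, the optimal factor is $\exp(-\Theta(\min\{M,\sqrt{N\ln N}\}))$. Random groups are optimal to within one round until the squared error reaches $1/N$, and the faster rate governs smaller errors (Theorem 3.3).
- **Polynomial accuracy in one pass.** When $M$ and $\log_M N$ are large, squared error $N^{-c}$ takes $(1+o(1))\log_M N$ rounds for every fixed $c\ge1$. Random groups need $c$ times as many.
- **Failures.** Retrying failed groups locally preserves the speedup with high probability (Theorem 3.4).

## 2 Related Work

### 2.1 Averaging in random groups

Random pairwise averaging is the basis of gossip [2]. Its mixing time on the complete graph was determined in [3], and random blocks are treated in [4]. Theorem 3.2 of [1] analyzes random partitions. All these works study a given random rule, whereas we optimize over all rules.

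### 2.2 Exact averaging with plain averages

Shi, Li, Johansson and Johansson [5] proved that pairwise averages can reach exact consensus only if $N$ is a power of two. Liu, Li, Anderson and Shi [6] characterized exact consensus for groups of one fixed size. Grid schedules are exact whenever all prime factors of $N$ are at most $M$ [7, 8].

The papers [5, 6] are the closest to ours, and our arithmetic lower bound is a quantitative version of their divisibility argument. They do not determine the best rate when exact consensus fails. For that case, we know of no earlier guarantee better than inverse polynomial in $M$ per round.

### 2.3 Exact averaging with richer operations

The obstruction disappears if peers may do more than take plain averages. The Base-$(k+1)$ graph of Takezawa et al. [7] uses unequal weights and degree $M-1$, and is exact after at most $2\log_M N+2$ rounds. CECA [9] is exact after $\lceil\log_2N\rceil$ rounds with an auxiliary vector per peer. Our results measure the cost of having neither feature.

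We borrow from [7] the idea of correcting the sum of a set before averaging it exactly. Building a fraction digit by digit through repeated mixing, as in Lemma D.1, is a known technique in microfluidics [10].

## 3 Optimal Group Schedules

This section has four parts:

- Section 3.1 defines the problem and gives the lower bounds;
- Section 3.2 describes the schedule;
- Section 3.3 states its guarantees;
- Section 3.4 discusses implementation and failures.

### 3.1 Setting and lower bounds

Let $N>M\ge2$. A *round* partitions the peers into groups of size at most $M$, singletons allowed, and replaces each vector by the mean of its group. Following [1], we measure the distortion
$$V(\theta)=\frac1N\sum_{i=1}^N\|\theta_i-\overline\theta\|^2,\qquad \overline\theta=\frac1N\sum_{i=1}^N\theta_i .$$

A *schedule* is a possibly random sequence of $T$ rounds, chosen independently of the input. It is *$\varepsilon$-accurate* if $\mathbb E V(\theta^T)\le\varepsilon V(\theta^0)$ for every input $\theta^0$. For $\varepsilon\in(0,1)$, let $T^*(\varepsilon)$ be the least length of such a schedule.

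Call $N$ *smooth* if all its prime factors are at most $M$. For non-smooth $N$, define the optimal factor per round $\rho$ by
$$\ln\frac1\rho=\lim_{\varepsilon\to0}\frac{\ln(1/\varepsilon)}{2\,T^*(\varepsilon)} .$$
The limit exists by Fekete's lemma, since $T^*$ is monotone and $T^*(\varepsilon\varepsilon')\le T^*(\varepsilon)+T^*(\varepsilon')$.

Let $g(N,M)\le L$ be the largest least common multiple of a partition of $N$ into parts of size at most $M$.

**Theorem 3.1 (Lower bounds).** *For all $N>M\ge2$,*
$$T^*(\varepsilon)\ge\log_M\frac1{\varepsilon+1/N}.$$
*If $N$ is not smooth, then also*
$$T^*(\varepsilon)\ge\frac{\ln(1/\varepsilon)}{2\ln g(N,M)}.$$

The proof is in Appendix B. It applies to every realization of the groups, so it also covers rules that inspect the data.

### 3.2 The schedule

A set whose size is a product of $D$ integers from $\{1,\dots,M\}$ can be averaged exactly in $D$ rounds. We call such sets *pools*.

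We first average within a few large blocks. From then on, each peer holds a mixture of the block values with known coefficients. We plan the rest of the schedule on these coefficients.

Put $Q=L^D$. We maintain a *stocked* configuration, defined precisely in Appendix C. In it, most peers sit at the vertices of a small simplex that contains the mean. The others hold *tokens*, which are offset from a vertex by binary digits divided by prime powers. By the Chinese remainder theorem, a short list of tokens can supply any fractional part with denominator $Q$.

> **Algorithm 1: one phase of the schedule**
>
> **Input:** a stocked configuration with mean $\alpha$.
>
> 1. Choose an integer vector $c$ that places $\alpha'=Q\alpha-c$ well inside the simplex.
> 2. Choose pool sizes $n_i$ and targets $w_i$ that form a stocked configuration with mean $\alpha'$.
> 3. Partition the peers into pools with sums exactly $n_i(c+w_i)/Q$. Tokens supply the fractional parts, and peers at the vertices supply the rest.
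> 4. Average all pools in parallel, using $D$ rounds.
>
> **Output:** a stocked configuration, translated and shrunk by the factor $Q$.

The averages that shrink the configuration also produce the tokens for the next phase. No round is spent on restocking, which is why the lower bound is attained exactly.

### 3.3 Convergence analysis

All implied constants below are absolute.

**Theorem 3.2 (Exact rate).** *There is a constant $C$ such that, for all $M\ge2$, $N\ge CM^3$ and $\varepsilon\in(0,1)$, some deterministic $\varepsilon$-accurate schedule has length at most*
$$\log_MN+\frac{\ln(1/\varepsilon)}{2\ln L}+O(\xi),\qquad\text{where}\quad \xi=1+\log_M\ln N+\frac{\log_MN}{M\ln M}.$$
*Consequently, if such an $N$ is not smooth, then*
$$\rho=\frac1{\mathrm{lcm}(1,\dots,M)}.$$

The proof is in Appendix C. For non-smooth $N$ and $\varepsilon\le1/N$, Theorem 3.1 shows that each of the two main terms is necessary, up to one round.

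Suppose that $M\to\infty$ and $\log_MN\to\infty$, and let $\varepsilon=N^{-c}$ with $c\ge1$ fixed. Then $\xi=o(\log_MN)$ and $\ln L\sim M$, so
$$T^*(N^{-c})=(1+o(1))\log_MN .$$
This is half the round bound of the weighted schedule in [7], although that schedule is exact.

The next result includes small networks, such as the regime $N\le M^2$ in the averaging experiments of [1, Section 4.1].

**Theorem 3.3 (All network sizes).** *Let $N$ be non-smooth, let $\varepsilon\le1/2$, and put $\Lambda=\min\{M,\sqrt{N\ln N}\}$. Then*
$$T^*(\varepsilon)=\Theta\left(1+\log_M\min\{N,1/\varepsilon\}+\frac{\ln(1/\varepsilon)}{\Lambda}\right).$$
*Moreover:*

1. *If $\varepsilon\ge1/N$, random groups need at most $T^*(\varepsilon)+1$ rounds.*
2. *Let $M\to\infty$. If $N\ln M/M^2\to\infty$, then $\ln(1/\rho)=(1+o(1))M$. If $N\ln M/M^2\to0$, then $\ln(1/\rho)=o(M)$.*

Thus the full exponent appears at network size of order $M^2/\ln M$. The proof is in Appendix D.

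### 3.4 Implementation details

The schedule depends only on $N$ and $M$, and the accuracy determines only when to stop. Once peers agree on a numbering, each can compute its own group key and use it in place of the chunk-index key of [1]. A permanent change of membership requires a restart.

For transient failures, divide time into slots. A group of round $t$ starts when all its members have completed round $t-1$, and it makes one attempt per slot until it succeeds. Attempts fail independently, each with probability at most $q\in(0,1)$. A failure is known to the group and leaves its vectors unchanged. If each peer fails with probability $p<1/M$ per slot, as in [1, Section 4.1], we can take $q=Mp$.

**Theorem 3.4 (Transient failures).** *With probability at least $1-\delta$, a deterministic schedule of $T$ rounds produces its failure-free output within*
$$T+\frac{2\ln\left(N(2M)^T/\delta\right)}{\ln(1/q)}$$
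*slots. For $q\le M^{-1/2}$, this is at most $9T+4\log_M(N/\delta)$.*

The proof is in Appendix E. The guarantee has to be stated with high probability. A single peer is cut off for $t$ slots with probability $p^t$, so under any rule the worst-case expected distortion ratio is at least $p^t$.

## 4 Examples

**Five peers, groups of three.** After one round, two peers hold a vector $a$ and three hold a vector $b$. Use the groups $\{a,b\}$ and $\{a,b,b\}$. Two peers now hold $(a+b)/2$, three hold $(a+2b)/3$, and the difference is $(a-b)/6$. Repeating this step gives $\rho=1/6=1/\mathrm{lcm}(1,2,3)$. The distortion falls by a factor of 36 per round, against 4 for random groups.

**Groups of 32.** This is the group size in [1, Section 4.1]. Random groups divide the root mean square error by about $\sqrt{32}\approx5.7$ per round. For large non-smooth $N$, the optimal schedule divides it asymptotically by $L=144{,}403{,}552{,}893{,}600$ per round, in exact arithmetic.

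## 5 Conclusion and future work

We determined how fast plain group averages can approach a mean that they cannot reach. The limit is set by denominators, and it is exponential in the group size.

Our constants are large, and we make no claim about wall-clock gains. Three questions remain open. The network size from which $\rho=1/L$ always holds lies between the orders $M^2/\ln M$ and $M^3$. We do not know whether the two main terms of Theorem 3.2 must add when they are comparable. Finally, it would be useful to obtain a superpolynomial rate without an agreed value of $N$.

# Supplementary Material

## A Basic Facts and Auxiliary Results

**Notation.** Rounds act on each coordinate separately, so it suffices to consider scalar inputs. A round is an orthogonal projection that preserves the mean, so it never increases $V$. It also commutes with any affine map applied to all values.

Put $h=\lceil2\log_MN\rceil$. For a prime $p\le M$, let $m_p$ be the largest power of $p$ not exceeding $M$, so that $L=\prod_pm_p$.

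**Number theory.** We use the following facts.

- The prime number theorem gives $\pi(y)\sim y/\ln y$, $\sum_{p\le y}\ln p\sim y$ and $\ln L\sim M$.
- We have $L<3^M$ [11].
- The largest least common multiple of a partition of $N$ is $\exp((1+o(1))\sqrt{N\ln N})$ [12].
- If $q_1,\dots,q_s$ are pairwise coprime with product $Q$, the Chinese remainder theorem writes each $y\in Q^{-1}\mathbb Z$ as
$$y=a+\sum_j\frac{a_j}{q_j},\qquad a,a_j\in\mathbb Z,\quad 0\le a_j<q_j.\tag{1}$$

Call $n$ *$D$-averageable* if it is a product of $D$ integers from $\{1,\dots,M\}$. Every such $n$ divides $L^D$.

**Lemma A.1.** *A set of $D$-averageable size can be averaged exactly in $D$ rounds. A power of two $n$ is $\lceil2\log_Mn\rceil$-averageable.*

*Proof.* Arrange the set in a box whose side lengths are the factors, and average along each axis in turn, as in [1, Theorem C.1]. For the second claim, the largest power of two not exceeding $M$ is at least $\sqrt M$. ∎

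**Lemma A.2.** *A uniformly random partition into $r=\lceil N/M\rceil$ groups of prescribed sizes at most $M$ multiplies the expected distortion by $(r-1)/(N-1)\le1/M$.*

*Proof.* The averaging matrix $W$ is an orthogonal projection of trace $r$. By symmetry, $\mathbb EW$ is a multiple of the identity on zero-sum vectors, and the trace shows that the multiple is $(r-1)/(N-1)$. Now use $\mathbb E\|Wx\|^2=x^\top(\mathbb EW)x$ and $r-1=\lfloor(N-1)/M\rfloor$. ∎

This is Theorem 3.2 of [1] with a slightly corrected constant. The probability that two given peers lie in a given group has denominator $N(N-1)$, where [1] uses $N^2$.

**Lemma A.3.** *Suppose that $N$ is not a power of two. There are $3h$ rounds and a partition into two blocks, each of size at least $N/3$, such that every input becomes constant on both blocks.*

*Proof.* Let $K$ be the largest power of two below $N$, and let $r=N-K<K$. Average the first $K$ peers, and then the last $K$ peers. The first $r$ peers now share one value, and all others share another.

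Let $j\ge0$ be minimal with $2^jr\ge N/3$. Since $r<N/2$, we have $2^jr<2N/3$. Average $r$ disjoint sets of size $2^j$, each containing exactly one of the first $r$ peers. Their union is one block, and its complement is the other. ∎

**Lemma A.4.** *For $D\ge1$, every integer $R\ge DM^{D+1}$ is a sum of numbers of the form $M^i(M-1)^{D-i}$ with $0\le i\le D$.*

*Proof.* For $i=0,\dots,D-1$ in turn, subtract $x_iM^i(M-1)^{D-i}$, choosing $0\le x_i<M$ so that the remainder is divisible by $M^{i+1}$. This is possible because $M-1$ is invertible modulo $M$. Less than $DM^{D+1}$ is subtracted in total, so a nonnegative multiple of $M^D$ remains. ∎

## B Proof of Theorem 3.1

Take $\theta^0=(1,0,\dots,0)$, for which $V(\theta^0)=(N-1)/N^2$. Fix any $T$ rounds.

At most $M^T$ entries of $\theta^T$ are nonzero, and they sum to 1. Hence
$$NV(\theta^T)=\sum_i(\theta_i^T)^2-\frac1N\ge M^{-T}-\frac1N.$$
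Since $NV(\theta^0)\le1$, the first bound follows.

Now let $N$ be non-smooth. Let $Q$ be the product, over all rounds, of the least common multiple of the group sizes in that round. Then $Q\le g(N,M)^T$, and $z=Q\theta^T$ is an integer vector with sum $Q$.

All prime factors of $Q$ are at most $M$, so $N\nmid Q$ and $z$ is not constant. At least $N-1$ pairs of its entries therefore differ, which gives
$$Q^2V(\theta^T)=\frac1{N^2}\sum_{i<j}(z_i-z_j)^2\ge\frac{N-1}{N^2}=V(\theta^0).$$
Thus $\varepsilon\ge g(N,M)^{-2T}$. ∎

## C Proof of Theorem 3.2

The main step treats inputs that are constant on large blocks.

**Proposition C.1.** *Let $M\ge3$, let $G\ge4$ be a power of two, and let $D\ge1$ be an integer such that*
$$(M/2)^D\ge12G^3DM,\qquad N\ge6G^4DM^{D+1}.\tag{2}$$
*Fix a partition of the peers into blocks of size at least $2N/G$. There is a deterministic schedule of at most $\frac{\ln(1/\varepsilon)}{2\ln L}+4D$ rounds that is $\varepsilon$-accurate on all inputs that are constant on these blocks.*

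### C.1 Stocked configurations

Let $k\le G/2$ be the number of blocks. We may assume $k\ge2$. Put
$$Q=L^D,\quad n_-=(M/2)^D,\quad n_+=M^D,\quad\kappa=G^2DM,\quad P=\lfloor N/n_-\rfloor .$$
Conditions (2) say that $n_-\ge12G\kappa$ and $N\ge6G^2\kappa n_+$. They imply
$$\kappa P\le\frac N{12G},\qquad G\kappa n_+\le\frac N{6G},\qquad Q\ge n_+\ge2G.\tag{3}$$
A *pool size* is a $D$-averageable integer in $[n_-,n_+]$.

We work in the simplex
$$\Delta=\Big\{x\in\mathbb R^k:\ x\ge0,\ \sum_jx_j=G\Big\}.$$
Its vertices $Ge_j$ are called *pure*, and all its other points *impure*. With $i$ ranging over nonnegative integers, define
$$\mathcal S=\{2^i:2^i<G\}\ \cup\ \bigcup_{p\le M}\{2^i/m_p^D:2^i<m_p^D\}.$$
Apply (1) with the moduli $m_p^D$, and expand each $a_p$ and $a\bmod G$ in binary. This shows that
$$\text{every }y\in Q^{-1}\mathbb Z\text{ is congruent modulo }G\text{ to a subset sum of }\mathcal S.\tag{4}$$

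The *tokens* are the points $ve_j+(G-v)e_k$ with $j<k$ and $v\in\mathcal S$. A *kit* is a set of peers holding one copy of each token. We have
$$|\mathcal S|\le\log_2G+D\log_2L+\pi(M)\le G+3DM\le2GDM,$$
so a kit has at most $\kappa$ peers.

For each $v\in\mathcal S$, fix a pool size $n(v)$ with $n(v)v\in\mathbb Z$. For integer $v$, take $M^D$. For $v=2^i/m_p^D$, take $(m_p\lfloor M/m_p\rfloor)^D$, which is a pool size because $M/2<m_p\lfloor M/m_p\rfloor\le M$.

**Definition C.2.** A configuration $z_1,\dots,z_N\in\Delta\cap Q^{-1}\mathbb Z^k$ is *stocked* if:

1. every coordinate of its mean is at least 1;
2. every token occurs at least $P$ times;
3. at most $N/(4G)$ entries are impure.

### C.2 Assembling pools with prescribed sums

**Lemma C.3.** *Let $z$ be stocked, and let $n_1,\dots,n_r$ be pool sizes with sum $N$. Let $\sigma_1,\dots,\sigma_r\in Q^{-1}\mathbb Z^k$ have the same total as $z_1,\dots,z_N$. Suppose that the coordinates of $\sigma_i$ sum to $Gn_i$ and are all at least $n_i/2$. Then the peers can be partitioned into pools of sizes $n_i$ and sums $\sigma_i$.*

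*Proof.* Since $r\le P$, we can set aside $r-1$ disjoint kits. Distribute all other impure peers among the pools, giving pool $i$ at most $\lceil n_i/(4G)\rceil$ of them. Property 3 makes this possible.

Process the pools $i=1,\dots,r-1$ in order. If $i>1$, give pool $i$ the unused part of kit $i-1$. Then add a subset of kit $i$ so that the current sum $\phi_i$ of the pool agrees with $\sigma_i$ modulo $G$ in the first $k-1$ coordinates. Such a subset exists by (4), because each token changes only one of these coordinates.

Give pool $r$ the unused part of kit $r-1$, and call its current sum $\phi_r$. All impure peers are now placed. The vector $\sum_i(\sigma_i-\phi_i)$ is the total of the pure entries, so it lies in $G\mathbb Z^k$. Hence the congruence also holds for pool $r$.

Let $f_i$ be the number of peers placed in pool $i$ so far. Since $n_i\ge12G\kappa$,
$$f_i\le\frac{n_i}{4G}+1+2\kappa\le\frac{n_i}{2G}.$$

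Put $u_i=(\sigma_i-\phi_i)/G$. Its first $k-1$ coordinates are integers and its coordinates sum to $n_i-f_i$, so $u_i\in\mathbb Z^k$. It is nonnegative, because every coordinate of $\phi_i$ is at most $Gf_i\le n_i/2$.

Finally, $\sum_iu_{i,j}$ equals the number of peers at $Ge_j$. We can therefore complete pool $i$ with $u_{i,j}$ such peers for each $j$. Its size is then $n_i$ and its sum is $\sigma_i$. ∎

### C.3 One phase

**Lemma C.4.** *For every stocked $z$, there are $D$ rounds that turn it into $\big((c+z'_i)/Q\big)_{i\le N}$, where $c\in\mathbb Z^k$ and $z'$ is stocked.*

*Proof.* Let $\alpha$ be the mean of $z$. Set $c_j=\lfloor Q\alpha_j\rfloor-1$ for $j<k$, and choose $c_k$ so that $\sum_jc_j=(Q-1)G$.

The vector $\alpha'=Q\alpha-c$ has coordinate sum $G$. Its first $k-1$ coordinates lie in $[1,2)$, and its last is at least $G-2(k-1)\ge2$. Also $N\alpha'\in\mathbb Z^k$.

*Planning the tokens.* For each token with parameter $v$, plan $\lceil P/n(v)\rceil$ pools of size $n(v)$ with that token as their target. These pools have at most $\kappa(P+n_+)$ places in total. By (3) and $k\le\kappa$,
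$$\kappa(P+n_+)+kn_+\le\frac N{4G}.\tag{5}$$

*Planning the other pools.* The number $R$ of remaining places is at least $N/2\ge DM^{D+1}$. Lemma A.4 splits it into pool sizes.

Let $y$ be $N\alpha'$ minus the planned total of the token pools. This is an integer vector with coordinate sum $GR$. It is nonnegative, since $N\alpha'_j\ge N$ and, by (5), the token pools contribute at most $N/4$ to any coordinate.

Write a list of $y_1$ copies of $e_1$, then $y_2$ copies of $e_2$, and so on. Cut it into consecutive pieces, with a piece of length $Gn_i$ for each remaining pool of size $n_i$. The target $w_i$ of that pool is the sum of its piece divided by $n_i$. At most $k-1$ of these targets are impure.

Every target now satisfies $w_i\in\Delta$ and $n_iw_i\in\mathbb Z^k$. Since $n_i\mid Q$, it also lies in $Q^{-1}\mathbb Z^k$. The configuration with $n_i$ copies of each $w_i$ has mean $\alpha'$ and contains each token at least $P$ times. By (5), it is stocked.

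*Assembling.* Put
$$\sigma_i=\frac{n_i(c+w_i)}Q=n_i\left(\alpha+\frac{w_i-\alpha'}Q\right).$$
The first expression shows that $\sigma_i\in Q^{-1}\mathbb Z^k$. The second shows that $\sum_i\sigma_i=N\alpha$ and that the coordinates of $\sigma_i$ sum to $Gn_i$. It also shows that each coordinate is at least $n_i(1-G/Q)\ge n_i/2$.

Lemma C.3 provides pools with these sizes and sums. Averaging them in parallel takes $D$ rounds and leaves $(c+w_i)/Q$ on pool $i$. ∎

### C.4 Proof of Proposition C.1

Give each peer of block $j$ the auxiliary vector $x_i=Ge_j$, and let these vectors undergo the same rounds as the data. If block $j$ initially holds the value $b_j$, then peer $i$ holds $\langle x_i,b\rangle/G$ at all times. Every coordinate of the mean of $x$ is at least 2.

We first create a stock. For each token $ve_j+(G-v)e_k$, form $\lceil P/(Gn(v))\rceil$ sets of size $Gn(v)$. Each set takes $vn(v)$ peers from block $j$ and the rest from block $k$, so its average is that token.

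By (3), all these sets together need at most $\kappa(P+Gn_+)\le N/(4G)$ peers. This is less than the size of any block, so they can be chosen disjoint. Since $M^D\ge G^3$, Lemma A.1 shows that $G$ is $D$-averageable. Hence all the sets can be averaged in $2D$ rounds, and the result is stocked.

Apply Lemma C.4 $t$ times. Afterwards $x_i=a+Q^{-t}z_i$, with a common vector $a$ and points $z_i\in\Delta$.

Shift the input to have mean zero, and put $\beta=\max_j|b_j|$. The final values lie in an interval of length $2Q^{-t}\beta$, so their distortion is at most $Q^{-2t}\beta^2$. The initial distortion is at least $2\beta^2/G$. The ratio is therefore at most $(G/2)Q^{-2t}\le Q^{1-2t}$.

Take $t=\lceil\frac{\ln(1/\varepsilon)}{2\ln Q}+\frac12\rceil$. The total length $2D+tD$ is at most $\frac{\ln(1/\varepsilon)}{2\ln L}+4D$. ∎

### C.5 Completing the proof

**Step 1: a coarse bound.** We show that, for $N\ge CM^3$, a deterministic schedule needs at most
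$$\frac{\ln(1/\varepsilon)}{2\ln L}+O(\log_MN)\tag{6}$$
rounds. If $N$ is a power of two, this follows from Lemma A.1. Otherwise, start with the $3h$ rounds of Lemma A.3.

Suppose that $M=2$. Pair each peer of the smaller block with a different peer of the larger block. The paired and unpaired peers form two new blocks, and the gap between their values is halved. The distortion is always at most a quarter of the squared gap, and it starts at no less than $2/9$ of the squared gap. So $t$ such rounds multiply it by at most $\frac98\,4^{-t}$, which gives (6).

Suppose that $M\ge3$, and apply Proposition C.1 with $G=8$. The first condition in (2) holds with $D=2$ for all $M$ above an absolute constant $M_0$. For $3\le M\le M_0$, it holds with a larger absolute constant $D$. In both cases, the second condition follows from $N\ge CM^3$ when $C$ is large enough. This proves (6).

**Step 2: the leading constant.** For $M=2$ we have $\log_MN=O(\xi)$, so (6) suffices. Assume $M\ge3$.

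Let $D_0\ge1$ be maximal with $D_0M^{D_0+1}\le N$. By Lemma A.4, the peers split into $D_0$-averageable blocks of size at least $(M-1)^{D_0}$. Average these blocks in $D_0\le\log_MN$ rounds.

Let $G$ be the least power of two that is at least $2N/(M-1)^{D_0}$. Then $G\ge4$, and every block has at least $2N/G$ peers. Maximality of $D_0$ gives
$$G\le4(D_0+1)M^2\left(\frac M{M-1}\right)^{D_0}.$$
Since $\ln\frac M{M-1}\le\frac2M$, it follows that $\log_MG=O(\xi)$.

Because $M/2\ge M^{1/3}$, the first condition in (2) holds for some $D=O(1+\log_MG)=O(\xi)$. If the second condition also holds, Proposition C.1 gives the stated bound. If it fails, then
$$\log_MN\le\log_M(6G^4D)+D+1=O(\xi),$$
and (6) gives the stated bound.

Finally, let $\varepsilon\to0$ and use Theorem 3.1 with $g(N,M)\le L$. This yields $\rho=1/L$ for non-smooth $N$. ∎

## D Proof of Theorem 3.3

Small networks have no room for a permanent stock of tokens. Instead, we build one accurate correction at a time.

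**Lemma D.1.** *Suppose that $N$ is not a power of two. Let $m_1,\dots,m_s\in\{2,\dots,M\}$ be pairwise coprime, and let $B\ge1$ be an integer with $18B\sum_jm_j\le N$. Put $Q=(m_1\cdots m_s)^B$. There is a deterministic $Q^{-2}$-accurate schedule of $B+5h$ rounds.*

*Proof.* Apply Lemma A.3. By affine invariance, we may assume that the two blocks hold 0 and 1. Their mean $\alpha$ lies in $[1/3,2/3]$, so the distortion is at least $2/9$.

Let $K$ and $r=N-K$ be as in the proof of that lemma. Put $K_0=K$ if $K\le2N/3$, and $K_0=K/2$ otherwise. In both cases, $K_0$ is a power of two with $N/3<K_0\le2N/3$ and $K_0>r$.

Let $\sigma\in Q^{-1}\mathbb Z$ be nearest to $\alpha K_0$. By (1), we can write $\sigma=u+\sum_ja_j/m_j^B$ with $u\in\mathbb Z$ and $0\le a_j<m_j^B$.

For each $j$, choose a *carrier* peer that holds 0, and expand $a_j=\sum_{t=1}^Bd_{j,t}m_j^{t-1}$ in base $m_j$. In round $t$, average this carrier with $m_j-1$ previously unused peers, exactly $d_{j,t}$ of which hold 1. After $B$ rounds, it holds $a_j/m_j^B$. All carriers work in parallel, and at most $N/18$ peers are used in total.

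Form a set $S$ from the $s$ carriers, $u$ unused ones and $u'=K_0-s-u$ unused zeros. To check that this is possible, note that
$$\alpha K_0-s-1\le u\le\alpha K_0+1,\qquad(1-\alpha)K_0-s-1\le u'\le(1-\alpha)K_0+1 .$$
Each of $\alpha K_0$, $(1-\alpha)K_0$, $\alpha(N-K_0)$ and $(1-\alpha)(N-K_0)$ is at least $N/9$. Moreover, $s+1\le N/18$. Hence $0\le u\le\alpha N-N/18$ and $0\le u'\le(1-\alpha)N-N/18$, as required.

The set $S$ has size $K_0$ and sum $\sigma$. Average it in $h$ rounds. Each member now holds $\alpha+\eta$, where $|\eta|\le1/(2QK_0)$.

Leave $r$ members of $S$ idle, and average the other $K$ peers of the network in $h$ rounds. Since the total is conserved, these peers now hold $\alpha-r\eta/K$. The final distortion is at most $\eta^2\le\frac29Q^{-2}$. ∎

*Proof of Theorem 3.3.* **Lower bound.** We have $T^*\ge1$, and Theorem 3.1 gives
$$T^*\ge\log_M\min\{N,1/\varepsilon\}-1.\tag{7}$$
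The bounds of [11, 12] give $\ln g(N,M)=O(\Lambda)$. Theorem 3.1 therefore also gives $T^*=\Omega(\ln(1/\varepsilon)/\Lambda)$. Together these prove the lower bound.

**Upper bound.** By Lemma A.2, random groups need at most $\lceil\log_M(1/\varepsilon)\rceil$ rounds. This suffices when $\varepsilon\ge1/N$, and together with (7) it proves claim 1. It also suffices when $\Lambda$ is below any fixed absolute constant.

So assume that $\varepsilon<1/N$ and that $\Lambda$ is large. If $N\ge CM^3$, use (6) and $\ln L=\Omega(M)$.

Otherwise $h=O(1)$. Put $y=\Lambda/11$. Since $x^2/\ln x$ is increasing for $x\ge2$ and $y\le\sqrt{N\ln N}/11$, for large $\Lambda$ we have
$$\sum_{p\le y}p\le\frac{2y^2}{\ln y}\le\frac{6N}{121}\le\frac N{18},\qquad\prod_{p\le y}p\ge e^{y/2}.$$
Apply Lemma D.1 to the primes up to $y$, with $B=1$. It gives an $e^{-y}$-accurate schedule of $O(1)$ rounds. Repeating this schedule proves the upper bound.

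**Claim 2.** Suppose that $N\ln M/M^2\to0$. Then $\sqrt{N\ln N}=o(M)$, and the lower bound gives $\ln(1/\rho)=o(M)$.

Suppose instead that $N\ln M/M^2\to\infty$. When $N\ge CM^3$, Theorem 3.2 gives $\ln(1/\rho)=\ln L$. Otherwise $h=O(1)$, and we apply Lemma D.1 to the prime powers $m_p$. Their sum is at most $M\pi(M)=O(M^2/\ln M)$, so we may take $B\to\infty$. Repeating the resulting schedule gives
$$\frac B{B+5h}\,\ln L\le\ln\frac1\rho\le\ln L.$$
In both cases, $\ln(1/\rho)=(1+o(1))M$. ∎

## E Proof of Theorem 3.4

Each peer completes its scheduled groups in order. The groups active in any slot are therefore disjoint, and the final output equals the failure-free output.

Let $X_\Gamma$ be the number of failed attempts of a scheduled group $\Gamma$. These variables are dominated by independent geometric variables $Y_\Gamma$ with $\mathbb P\{Y_\Gamma\ge j\}=q^j$, which satisfy
$$\mathbb E\,q^{-Y_\Gamma/2}=\frac{1-q}{1-\sqrt q}=1+\sqrt q\le2.$$

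Call $(\Gamma_1,\dots,\Gamma_T)$ a *chain* if $\Gamma_t$ is a group of round $t$ and consecutive groups intersect. There are at most $NM^{T-1}$ chains. By induction on the round, the completion time equals $T$ plus the maximum of $\sum_tX_{\Gamma_t}$ over all chains.

Markov's inequality and a union bound show that this maximum is at least $x$ with probability at most $N(2M)^Tq^{x/2}$. Setting this quantity equal to $\delta$ gives the first claim.

For $q\le M^{-1/2}$, the resulting bound is at most
$$T+4T\log_M(2M)+4\log_M(N/\delta)\le9T+4\log_M(N/\delta).\qquad∎$$
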